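# Spectral Valleys Shrink When Greedy Determinant Maximization Is Distributed

Claude

*Autonomous unpublished manuscript*

## Abstract

Khanna (2026) proved that greedy selection of $k$ out of $n$ vectors comes within a factor $(2n/T)^k$ of the largest determinant when the Gram matrix has stable rank $T\ge 2k$. That paper proposes extending such guarantees to composable models. We determine how far this one extends.

In our model the vectors are split arbitrarily among any number of machines. Each machine keeps its $k$ greedy picks, and the best $k$ retained vectors are returned. For $k\le T/2$, with $k$ and $n/T$ above an absolute constant, the logarithm of the worst-case loss is
$$\Theta\Big(k\cdot\min\Big\{k,\ \log\frac nT+\sqrt{k\log\big(1+n/T^2\big)}\Big\}\Big).$$
The lower bound holds even when the Gram matrix is an orthogonal projection. For example, let $T=2k$ and $n=\kappa T$, with $\kappa$ large and $k\ge\kappa$. One machine loses at most $(2\kappa)^k$, while $\kappa$ machines can lose $\exp(\Theta(k\sqrt\kappa))$. We also show that a ridge term, with $O(k\log(2n/T))$ picks per machine, reduces the loss to $(8n/T)^{2k}$ whenever $k\le T/2$.

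## 1. Introduction

Given $A=[v_1,\dots,v_n]$ with Gram matrix $M=A^\top A$, determinant maximization asks for a set $S$ of $k$ columns with the largest $\det(M_{SS})$. The usual heuristic is greedy pivoting, which repeatedly takes the column farthest from the span of those already taken. Large data sets are often processed in pieces: greedy runs on each piece, and the final selection is made among the survivors.

Khanna (2026) explained the success of greedy on one machine through the spectrum of $M$. Let $T=\operatorname{tr}(M)/\lambda_1(M)$ be the stable rank, and put $\kappa=n/T$. If $k\le T/2$, so that $k$ lies in a *spectral valley*, then Theorem 3 of that paper bounds the loss by
$$\frac{(n)_k}{(T)_k}\le(2\kappa)^k, \tag{1}$$
where $(x)_k=x(x-1)\cdots(x-k+1)$. The failures exhibited there occur at the edge $k=T$. Composable models are listed as a direction for future work.

We show that splitting the data creates failures far from that edge. The worst-case logarithmic loss per selected column acquires a second term, of order $\sqrt{nk}/T$ when $n\le T^2$. This term overtakes $\log\kappa$ once $k$ exceeds about $(T/\kappa)\log^2\kappa$. For large $\kappa$, that is a small fraction of the way into the valley.

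The cause is that a machine's greedy picks can *span* a direction while each pick has almost no component along it. The machine then discards the columns that point in that direction. If many machines do this, and all their picks lie near one small subspace, most of the spectrum is missing from the retained columns. The stable rank limits the effect, because a small subspace can carry only a small share of the trace.

### 1.1. Contributions

Throughout, $k\le T/2$ and the partition is adversarial.

- **A lower bound on flat spectra.** For all integers $2k\le T\le n$, we construct a rank-$T$ projection and a partition that attain the loss in the abstract, up to a constant factor and an additive $O(k)$ in its logarithm (Theorem 2). Extra greedy steps do not help.
- **A matching upper bound.** No matrix of stable rank $T$ does worse, to the same accuracy (Theorem 1).
- **The range of validity of (1).** Suppose $\kappa\to\infty$ and $\log\kappa=o(k)$. If the new term is $o(\log\kappa)$, then (1) gives the exact leading term of the worst-case logarithmic loss. If it is $\omega(\log\kappa)$, no fixed power of (1) is a valid bound (Theorem 3).
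- **A remedy.** Greedy with a ridge term and $O(k\log 2\kappa)$ picks per machine loses at most $(8\kappa)^{2k}$ (Proposition 8).

## 2. Related Work

**Greedy selection on one machine.** Çivril and Magdon-Ismail (2009) proved a factorial guarantee for greedy. Di Summa et al. (2015) analyzed it after ellipsoidal rounding. Ipsen and Saibaba (2026) study it through submodularity, and Gilles (2026) derives convergence rates from singular value decay. Among spectral analyses, Khanna (2026) is the closest to ours.

**Composable coresets.** The model is due to Indyk et al. (2014), and distributed greedy selection goes back to Mirzasoleiman et al. (2013). For determinants, Indyk et al. (2020) gave coresets with loss $\tilde O(k)^k$ and a lower bound $k^{k-o(k)}$ for coresets of polynomial size. Mahabadi et al. (2019) proved the bounds $C^{k^2}$ for greedy and $O(k)^{2k}$ for local search. Gollapudi et al. (2023) state a bound $O(k)^{3k}$ for greedy. Our examples contradict that statement, and Remark 4 locates the error. None of these bounds depends on the spectrum, and we know of no earlier stable-rank analysis of this loss.

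**Sources of the techniques.** Our construction modifies the matrix of Kahan (1966), damping its entries so that its norm stays bounded. Hiding a different useful direction on each machine is a familiar device in coreset lower bounds (Indyk et al., 2020). Our upper bound applies Hadamard's inequality after rescaling the Gram–Schmidt coordinates, as do Di Summa et al. (2015). Binev et al. (2011) and DeVore et al. (2013) compare greedy pivots with distances to a fixed subspace. The new step here is a choice of weights that expresses such a comparison through the *sum* of the pivots, which can be controlled across all machines at once.

## 3. Setup and Notation

Logarithms are natural. The eigenvalues of $M=A^\top A$ are $\lambda_1\ge\dots\ge\lambda_n$, and $\mathrm{sr}_0(M)=\operatorname{tr}(M)/\lambda_1$.

**Greedy pivots.** At step $j$, greedy picks a column $g_j$ farthest from $\operatorname{span}(g_1,\dots,g_{j-1})$. The squared distance is the *pivot* $p_j$. It stops after $k$ picks, or earlier if all distances vanish. The pivots are nonincreasing, and their product is the Gram determinant of the picks. If $[g_1,\dots,g_\ell]=QR$ is a thin QR factorization, then $R_{jj}^2=p_j$, and the greedy rule gives
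$$\sum_{i=l}^{j}R_{ij}^2\le p_l\qquad(l\le j). \tag{2}$$

**The distributed gap.** A partition $\mathcal P$ assigns the columns to machines, and each machine runs greedy on its own columns. Let $U\subseteq[n]$ index all the picks. Define
$$\mathsf{dgap}(M,\mathcal P,k):=\frac{\max_{S\subseteq[n],\,|S|=k}\det(M_{SS})}{\max_{S\subseteq U,\,|S|=k}\det(M_{SS})}.$$
This ratio is unchanged when $M$ is rescaled.

**Two elementary facts.** If $\lambda_1=1$ and $\operatorname{tr}(M)=T$, then $AA^\top\preceq I$. Hence every subspace $X$ satisfies
$$\sum_{j=1}^n\operatorname{dist}(v_j,X)^2\ge T-\dim X. \tag{3}$$
If $D$ is symmetric and $Y$ has $k$ columns, then interlacing and Hadamard's inequality give
$$\det(Y^\top D^2Y)\le\prod_{j=1}^k\lambda_j(D^2)\,\prod_{j=1}^k\|Ye_j\|^2. \tag{4}$$

## 4. Main Results

**Goal.** For positive integers with $2k\le T\le n$, let $\Gamma(n,T,k)$ be the supremum of $\mathsf{dgap}$ over $n\times n$ Gram matrices with $\mathrm{sr}_0(M)\ge T$, over partitions, and over tie-breaking rules. We estimate $\Gamma$ in terms of
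$$\kappa:=\frac nT,\qquad \Lambda:=\log\Big(1+\frac n{T^2}\Big),\qquad \Phi:=\min\big\{k,\ \log\kappa+\sqrt{k\Lambda}\big\}.$$
We have not optimized the numerical constants.

### 4.1. What the valley still gives: an upper bound

**Theorem 1 (Upper bound).** *If $\mathrm{sr}_0(M)\ge T\ge2k$, then for every partition and every tie-breaking rule,*
$$\log\mathsf{dgap}(M,\mathcal P,k)\le k\cdot\min\big\{3k,\ \log\kappa+65\sqrt{k\Lambda}+11\big\}.$$

**Discussion.** The first term in the minimum is the bound of Mahabadi et al. (2019), up to its constant. The second is new. It assumes nothing about the spectra of the individual machines. Since $k\Lambda\le nk/T^2$, it gives a loss of $O(\kappa)^k$ whenever $T\ge\sqrt{nk}$.

When $\Lambda\le k$, the proof shows that an efficient rule achieves the second bound: run greedy again on $U$, and return the best among that set and the machines' own $k$-element sets.

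### 4.2. Failure inside the valley: a matching construction

**Theorem 2 (Lower bound).** *For all positive integers with $2k\le T\le n$, there are an $n\times n$ orthogonal projection $M$ of rank $T$ and a partition $\mathcal P$ such that*
$$\log\mathsf{dgap}(M,\mathcal P,k)\ge k\,\big(10^{-5}\,\Phi-\log 8\big).$$
*The columns on each machine have rank at least $k$. The bound holds for every tie-breaking rule, and it remains true if each machine continues greedy until all its residuals vanish.*

Together, the two theorems show that
$$\log\Gamma(n,T,k)=\Theta(k\Phi) \tag{5}$$
once $\Phi$ exceeds an absolute constant. This holds in particular when $k$ and $\kappa$ are both large enough.

**Discussion.** A projection is the ideal valley in the sense of Khanna (2026). Its nonzero eigenvalues are equal, and every stable-rank window ends at $T\ge 2k$. Any guarantee based on eigenvalues alone is subject to Theorem 2 at this spectrum.

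The denominator of $\mathsf{dgap}$ allows an optimal second round. The theorem therefore applies to every scheme that first reduces each block by greedy pivoting. This includes tournament pivoting (Demmel et al., 2015) with ordinary column pivoting at the leaves.

The following count gives the intuition for the square root. Normalize $\lambda_1=1$, so that a typical column has squared norm $T/n$. A chain of $L$ columns with comparable pivots can span a direction while having components only $e^{-\Omega(\sqrt L)}$ along it. Hiding about $T$ directions in this way puts trace about $TL\cdot T/n$ into a common subspace. That subspace has dimension below $k$, so it can hold trace at most $k$. This permits $L\approx nk/T^2$.

### 4.3. The threshold for the single-machine guarantee

**Theorem 3 (Threshold).** *Consider a sequence of triples with $2k\le T\le n$, $\kappa\to\infty$ and $\log\kappa=o(k)$. Then*
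$$\frac{\log\Gamma(n,T,k)}{\log\big((n)_k/(T)_k\big)}\longrightarrow
\begin{cases}1&\text{if }k\Lambda/\log^2\kappa\to0,\\ \infty&\text{if }k\Lambda/\log^2\kappa\to\infty.\end{cases}$$

**Discussion.** For $n\le T^2$ we have $k\Lambda=\Theta(k\kappa/T)$, so the transition occurs at $k\asymp(T/\kappa)\log^2\kappa$. Below it, the bound (1) extends to the distributed setting up to a factor $1+o(1)$ in the exponent, and the exponent cannot be improved. Above it, every fixed power of (1) fails.

**Remark 4.** For $T=2k$ and $n=T^2$, Theorem 2 gives a loss of $\exp(\Omega(k^{3/2}))$. This contradicts Theorem 4 of Gollapudi et al. (2023), in the numbering of arXiv:2309.15286. The proof of their Claim 7 uses
$$\lambda_{\max}(E^{-\top}D^{-1}E^{-1})\le\lambda_{\max}(D^{-1})$$
for a unit triangular matrix $E$. This is false: take $D=I$ and $E=N^\top$, with $N$ as in the proof of Lemma 10.

The single-machine bound $4^kk!$ that Khanna (2026) quotes from that paper is nevertheless true. Divide the $j$th Gram–Schmidt coordinate by $\sqrt{p_j}$ for $j<k$, and all remaining coordinates by $\sqrt{p_k}$. Every column then has squared norm at most $k$. By (4), the loss is at most $k^k\le4^kk!$.

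## 5. Representative Regimes

We evaluate the bounds in two scalings, and then give two settings in which the square-root term is absent.

### 5.1. Proportional dimensions

**Proposition 5.** *Let $T=2k$ and $n=\kappa T$, where $\kappa$ is a sufficiently large integer and $k\ge\kappa$. Then $\log\Gamma=\Theta(k\sqrt\kappa)$. The lower bound is attained with at most $\kappa$ machines, by a projection whose diagonal entries are $O(T/n)$.*

**Proof.** Here $n/T^2=\kappa/(2k)\le1/2$, so $k\Lambda=\Theta(\kappa)$ and $\Phi=\Theta(\sqrt\kappa)$. Apply (5). The example comes from Case 1 of Appendix A.2.3, where $L=\Theta(\kappa)$ and $m=\lceil h/s\rceil=\Theta(\kappa)$. More precisely, $m\le 8TL/k\le\kappa/108$. The example has $m+1$ machines and diagonal entries at most $1/(4m)$. ∎

Thus the failure persists when every leverage score is at most a constant times the average.

### 5.2. Polynomial dimensions

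**Proposition 6.** *Fix $1\le\alpha<\nu$, and let $T=\lceil2k^\alpha\rceil$ and $n=\lceil k^\nu\rceil$. As $k\to\infty$,*
$$\log\Gamma=\begin{cases}(\nu-\alpha+o(1))\,k\log k&\text{if }\nu\le2\alpha-1,\\ \Theta\big(k^{(3+\nu)/2-\alpha}\big)&\text{if }2\alpha-1<\nu\le2\alpha,\\ \Theta\big(k^{3/2}\sqrt{\log k}\big)&\text{if }\nu>2\alpha.\end{cases}$$

**Proof.** We have $\log\kappa\sim(\nu-\alpha)\log k$. Also, $k\Lambda=\Theta(k^{1+\nu-2\alpha})$ if $\nu\le2\alpha$, and $k\Lambda=\Theta(k\log k)$ otherwise. Apply Theorem 3 in the first case and (5) in the other two. ∎

### 5.3. A valley on the dominant machine

**Proposition 7.** *Suppose the machine whose Gram matrix has the largest top eigenvalue holds $n'$ columns and has stable rank $T'\ge k$. Then $\mathsf{dgap}\le(n')_k/(T')_k$.*

**Proof.** This is the argument of Khanna (2026), applied to that machine. Call its top eigenvalue $\lambda$. Every column on every machine has squared norm at most $\lambda$, so the optimum is at most $\lambda^k$. By (3), the pivots of that machine satisfy $p_{j+1}\ge\lambda(T'-j)/(n'-j)$. Multiply over $0\le j<k$. ∎

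### 5.4. Greedy with a ridge term

**Construction.** Let $T=\mathrm{sr}_0(M)\ge2k$ and $b=\operatorname{tr}(M)/(8n)$. Each machine runs greedy on its principal submatrix of $M+bI$. It makes $\lceil2k\log(1+8\kappa)\rceil$ picks, or takes all its columns if it has fewer. The machines must know $b$ and this step count.

**Proposition 8.** *For every partition, the picks contain a $k$-set whose determinant in $M$ is at least $(8\kappa)^{-2k}$ times the optimum.*

The proof is in Appendix A.4. By the last sentence of Theorem 2, the additional picks alone could not give this bound.

## 6. Conclusion and Future Work

**Conclusion.** For $k\le T/2$ and large $k$ and $n/T$, formula (5) gives the order of the worst-case logarithmic loss of distributed greedy selection. Flat spectra already attain it. The term that is absent on one machine measures how well directions can be hidden within the trace available in a small common subspace.

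**Future work.**

- **Leading constants.** Above the threshold of Theorem 3, we determine the logarithmic loss only up to a constant factor.
- **The edge of the valley.** Our results do not cover $T/2<k\le T$.
- **Other spectra.** A particular spectrum can behave better than the worst one with its stable rank. For example, the loss never exceeds $(\lambda_1/\lambda_n)^k$. We do not know the worst case for a general prescribed spectrum.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

The bound is nonincreasing in $T$, so we may take $T=\mathrm{sr}_0(M)$, which need not be an integer. Normalize $\lambda_1=1$. The optimum is then at most $1$. Below, $H$ is a subspace of dimension less than $k$, and $\pi$ is the orthogonal projection onto $H^\perp$.

**Step (i): The bound $3k^2$.** We include a short form of the argument of Mahabadi et al. (2019). Fix a machine, let $q_j$ be the Gram–Schmidt vectors of its picks, and put $\delta=\max_j\|\pi g_j\|$. By (2), $|R_{ij}|\le\sqrt{p_i}$. Hence $a_j:=\sqrt{p_j}\,\|\pi q_j\|$ satisfies $a_j\le\delta+\sum_{i<j}a_i$, which gives $\sum_ja_j\le2^k\delta$.

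Any column on the machine has the form $v=\sum_jc_jq_j+v'$, with $|c_j|\le\sqrt{p_j}$ and $v'$ orthogonal to the picks. If greedy stopped early, then $v'=0$. Otherwise $\sum_j\|\pi q_j\|^2\ge k-\dim H\ge1$, so $\|v'\|\le\sqrt{p_k}\le\sum_ja_j$. In both cases $\|\pi v\|\le2^{k+1}\delta$.

Now replace the columns of an optimal set, one at a time, by picks from their own machines. Each time, take $H$ to be the span of the other $k-1$ columns. This gives $\mathsf{dgap}\le4^{k(k+1)}\le e^{3k^2}$. It also proves the whole theorem when $\Lambda>k$, so assume from now on that $\Lambda\le k$.

**Step (ii): Reduction to a distance bound.** Set
$$b=\frac1{16\kappa},\qquad y_0=\frac{128n}{T^2},\qquad B=\sqrt{2k\log(1+y_0)},\qquad \varepsilon=\frac{b\,e^{-4B}}{16(1+y_0)}.$$
If some machine has $k$ pivots that are at least $b$, then $\mathsf{dgap}\le(16\kappa)^k$ and we are done. Otherwise machine $i$ has $\ell_i<k$ such pivots. Call the corresponding picks *leading*, and let $Q_i$ be their Gram–Schmidt basis. Every column on machine $i$ is within distance $\sqrt b$ of the range of $Q_i$.

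We claim that for every $H$, some pick $g$ has $\|\pi g\|^2>\varepsilon$. Suppose instead that $\|\pi g\|^2\le\varepsilon$ for all picks.

**Step (iii): The trace budget.** Let $P_i$ be the sum of the leading pivots on machine $i$, and put $y_i=P_i/(kb)$. A leading pick has $\|g\|^2\ge b\ge2\varepsilon$. Its pivot is therefore at most $\|g\|^2\le2\|(I-\pi)g\|^2$. Since $AA^\top\preceq I$, summing gives $\sum_iP_i\le2\dim H\le2k$. Thus
$$\sum_iy_i\le32\kappa. \tag{6}$$

**Step (iv): Few directions leave $H$.** Let $F_i$ be spanned by the left singular vectors of $\pi Q_i$ with singular value above $1/4$, and let $r_i=\dim F_i$. If $\ell_i=0$, put $F_i=\{0\}$.

Apply Lemma 9 below with $W=16e^B$. Each of these $r_i$ singular values contributes at least $B$ to the left side of the lemma. Therefore
$$r_i\le\frac{e^{-B}k\,y_i}{B(1+y_0)}+\frac k{B^2}\log(1+y_i)\le\frac{y_i}{2y_0}+\frac{\log(1+y_i)}{2\log(1+y_0)}.$$
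The second inequality uses $e^{-B}\le1/B$ and $(1+y_0)\log(1+y_0)\ge y_0$.

If $y_i<y_0$, the right side is less than $1$, so $r_i=0$. If $y_i\ge y_0$, concavity of the logarithm gives $r_i\le y_i/y_0$. By (6), the subspace $F=\sum_iF_i$ has dimension at most $32\kappa/y_0=T/4$.

**Step (v): Conclusion.** A column on machine $i$ has the form $v=Q_ic+v'$, with $\|c\|\le\|v\|$ and $\|v'\|\le\sqrt b$. Hence $\operatorname{dist}(v,H+F)\le\|v\|/4+\sqrt b$. By Minkowski's inequality,
$$\sum_j\operatorname{dist}(v_j,H+F)^2\le\big(\sqrt T/4+\sqrt{nb}\big)^2=T/4.$$
But $\dim(H+F)<3T/4$, so this contradicts (3). The claim follows.

By the claim, greedy on $U$ has $k$ pivots above $\varepsilon$. Using $\log(1+y_0)\le\min\{128\Lambda,\ \Lambda+\log128\}$, we obtain
$$\frac1k\log\mathsf{dgap}\le\log(256\kappa)+\log(1+y_0)+4B\le\log\kappa+11+\Lambda+64\sqrt{k\Lambda}.$$
Finally, $\Lambda\le\sqrt{k\Lambda}$. ∎

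#### A.1.1. A weighted determinant inequality

**Lemma 9.** *Let $G=QR$ consist of the first $\ell\le k$ greedy picks, with pivots $p_1\ge\dots\ge p_\ell\ge b>0$. Put $P=\sum_jp_j$ and $y=P/(kb)$. Let $\pi$ be an orthogonal projection with $\|\pi g_j\|^2\le\varepsilon$ for all $j$, and let $Z=\pi Q$. Then for all $B,W>0$,*
$$\log\det(I+WZZ^\top)\le We^{2B}\,\frac\varepsilon b\,ky+\frac kB\log(1+y).$$

**Proof.** Define
$$x_j=B\Big(\frac{p_j}P+\frac1k\Big),\qquad w_j=W\Big(\frac{p_j}b\Big)^2\exp\Big(\sum_{l=j+1}^{\ell}x_l\Big),\qquad D=\operatorname{diag}(w_j).$$
Then $\sum_jx_j\le2B$ and $w_1\ge\dots\ge w_\ell\ge W$. Since $ZR=\pi G$, Hadamard's inequality gives
$$\begin{aligned}\det(I+WZZ^\top)&\le\det(I+ZDZ^\top)\\&=\frac{\det D}{(\det R)^2}\det\big(R^\top D^{-1}R+G^\top\pi G\big)\\&\le\prod_{j}\Big(1+\frac{\varepsilon w_j}{p_j}+\frac{w_j}{p_j}\sum_{i<j}\frac{R_{ij}^2}{w_i}\Big).\end{aligned}$$
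Take logarithms and use $\log(1+u)\le u$. The terms $\varepsilon w_j/p_j$ sum to at most $\varepsilon We^{2B}P/b^2$, which is the first term in the lemma.

Let $\Sigma$ be the sum of the remaining terms. By (2),
$$\sum_{i=l}^{j-1}R_{ij}^2\le p_l-p_j=\sum_{i=l}^{j-1}(p_i-p_{i+1})\qquad(l<j).$$
The sequence $1/w_i$ is positive and nondecreasing. Summation by parts therefore lets us replace $R_{ij}^2$ by $p_i-p_{i+1}$, which yields
$$\Sigma\le\sum_{i<\ell}\frac{p_i-p_{i+1}}{p_i^2}\sum_{j>i}p_j\,e^{-(x_{i+1}+\dots+x_j)}.$$

The function $f(t)=kPt/(kt+P)$ is increasing, and $p_j=f(p_j)x_j/B$. Also,
$$\sum_{j>i}x_je^{-(x_{i+1}+\dots+x_j)}\le\int_0^\infty e^{-u}\,du=1.$$
So the inner sum is at most $f(p_{i+1})/B$. For $t\in[p_{i+1},p_i]$ we have $f(p_{i+1})/p_i^2\le f(t)/t^2$. Hence
$$\Sigma\le\frac1B\int_b^\infty\frac{kP}{t(kt+P)}\,dt=\frac kB\log\Big(1+\frac P{kb}\Big).\qquad∎$$

### A.2. Proof of Theorem 2

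#### A.2.1. A damped Kahan matrix

**Lemma 10.** *For every integer $L\ge1$ and every $0<\gamma\le1/4$, there is a nonsingular matrix $K$ of order $L+1$ with these properties:*

1. *Greedy, run to completion, picks its columns in order and without ties. The pivots lie in $[e^{-6\gamma^2L},1]$.*
2. *Its rows are orthogonal and have squared norm at most $2$. The last row has squared norm at most $e^{-2\gamma L}$.*

**Proof.** Put $a=e^{-\gamma}$, $c=a^{-1}-a$ and $\rho=e^{-3\gamma^2}$. Index rows and columns by $0,\dots,L$. Let $N$ be upper triangular, with
$$N_{ii}=1,\qquad N_{ij}=-c\,a^{j-i-1}\quad(j>i).$$
Set $K_0=\operatorname{diag}(\rho^i)N$.

For $\gamma\le1/4$ we have $c^2=4\sinh^2\gamma\le4.1\gamma^2<6\gamma^2-18\gamma^4\le1-\rho^2$. Thus, for $i<j$,
$$\sum_{l\ge i}(K_0)_{lj}^2\le\rho^{2j}+c^2\sum_{l=i}^{j-1}\rho^{2l}<\rho^{2i}.$$
So greedy picks the columns of $K_0$ in order, with pivots $\rho^{2i}$.

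The matrix $N$ is a finite section of the Toeplitz operator with symbol $(1-z/a)/(1-az)$. This symbol has modulus $1/a$ on the unit circle. Hence $\|K_0\|^2\le\|N\|^2\le e^{2\gamma}\le2$.

Let $u_j=a^j$. Using $ca=1-a^2$, we find
$$(Nu)_i=a^i-c\sum_{j=i+1}^La^{2j-i-1}=a^{2L-i}=a^Lu_{L-i}.$$
Hence $\sigma_{\min}(K_0)\le a^L$. Finally, let $K$ be $K_0$ written in its basis of left singular vectors, with the smallest singular value last. This rotation does not affect greedy. ∎

We call the columns of $K$ a *chain*. Each of them has norm at most $1$.

#### A.2.2. Assembling a projection

**Lemma 11.** *Let $2k\le T\le n$ and $0<\gamma\le1/4$. Let $L,s,h$ be positive integers with*
$$sL\le k/2,\qquad k\le h\le T-sL,\qquad 108\,h^2e^{6\gamma^2L}\le ns. \tag{7}$$
*Let $e^{-2\gamma L}\le\zeta\le1$. If $h<T-sL$, assume also that $\zeta\ge32h/(s\kappa)$. Then there are an $n\times n$ projection of rank $T$ and a partition such that*
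$$\log\mathsf{dgap}\ge(k-sL)\log(1/\zeta)-k(6\gamma^2L+\log8). \tag{8}$$
*The last two sentences of Theorem 2 also hold for this instance.*

**Proof.** Divide the coordinates of $\mathbb R^T$ into three classes.

- The first $sL$ coordinates span $V=V_1\oplus\dots\oplus V_s$, where each $V_t$ uses $L$ of them.
- The next $h$ are *hidden*. Split them into $m=\lceil h/s\rceil\le2h/s$ groups of size at most $s$, with the first group of size exactly $s$.
- Any others are *spare*.

Put $\beta=\frac12e^{-6\gamma^2L}$ and $\delta^2=\min\{\beta,\zeta,1/(m+1)\}$. There will be $m+1$ machines.

**(a) The columns.** If $e$ is the $t$th coordinate vector of group $i$, give machine $i$ a chain in $V_t\oplus\mathbb Re$, with the last row of $K$ along $e$. Chains on the same machine are mutually orthogonal. Also give every machine the *padding* columns $\delta e_1,\dots,\delta e_k$, so that its rank is at least $k$.

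By Lemma 10, the sum of $vv^\top$ over the columns so far is diagonal, with entries at most $2m+1$. We raise every diagonal entry to $4m$. Each coordinate has a deficit $\Delta\in[1,4m]$, which we supply by equal columns along that coordinate.

- For a hidden coordinate or a coordinate of $V$, use $\lceil\Delta/\beta\rceil\le8m/\beta$ columns, called *fillers*. Their squared norms lie in $[\beta/2,\beta]$. Fillers along group $i$ go to machine $i$. Fillers in $V$ go to machine $1$.
- For a spare coordinate, use $\lfloor\kappa/2\rfloor$ columns on machine $m+1$. If spare coordinates exist, the assumptions on $\zeta$ force $\kappa\ge32$. These columns then have squared norm at most $16m/\kappa\le\zeta$.

There are at most $mk$ chain columns and $2mk$ padding columns. There are at most $(3h/2)(8m/\beta)$ fillers. The total of these three counts is at most
$$27hm\,e^{6\gamma^2L}\le54h^2e^{6\gamma^2L}/s\le n/2.$$
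The spare coordinates use at most $n/2$ columns. Add zero columns to reach exactly $n$. Now $AA^\top=4mI_T$, so $A^\top A/(4m)$ is a projection of rank $T$.

**(b) The greedy picks.** Consider machine $i\le m$. Suppose its picks so far form prefixes of its chains, and some chain is unfinished. The next column of any unfinished chain has squared residual at least $2\beta$. This strictly exceeds the squared residuals of the later columns of that chain, and those of all filler and padding columns. So the next pick extends a prefix.

The chains on the machine have at most $s(L+1)\le k$ columns, so greedy takes them all. Every filler on the machine then lies in the span of the picks and is never taken. All later picks are padding columns.

It follows that every pick $g$ on every machine, including machine $m+1$, satisfies
$$\|g\|^2\le1,\qquad\operatorname{dist}(g,V)^2\le\zeta.$$
This holds for any tie-breaking rule and any number of further steps.

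**(c) The determinant ratio.** Let $D$ act as the identity on $V$ and as $\sqrt\zeta$ on $V^\perp$. Any $k$ picks form a matrix $DY$ in which the columns of $Y$ have squared norm at most $2$. By (4), their Gram determinant is at most $2^k\zeta^{k-sL}$. One filler along each of $k$ hidden coordinates gives a determinant of at least $(\beta/2)^k$. Dividing proves (8). ∎

#### A.2.3. Choice of parameters

If $\Phi\le10^5$, the claimed lower bound is negative, and a single machine holding $[I_T,\,0]$ suffices. So assume $\Phi>10^5$.

In both cases below we take
$$L\le k/2,\qquad \gamma\le1/12,\qquad s=\lfloor k/(2L)\rfloor\ge k/(4L),\qquad \zeta=e^{-2\gamma L}.$$
The last condition in (7) then follows from
$$432\,h^2L\,e^{6\gamma^2L}\le nk. \tag{9}$$
Moreover, (8) gives
$$\log\mathsf{dgap}\ge k(\gamma L-6\gamma^2L-\log8)\ge k(\gamma L/2-\log8).$$
It therefore suffices to satisfy the hypotheses of Lemma 11 with $\gamma L\ge2\cdot10^{-5}\,\Phi$.

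**Case 1: $\sqrt{k\Lambda}\ge\Phi/2$.** Put $x=n/T^2$ and
$$L=\Big\lfloor\frac{kx}{864(1+x)}\Big\rfloor,\qquad\gamma=\frac{2\cdot10^{-5}\,\Phi}L,\qquad h=T-sL.$$
Then $h\ge k$, and there are no spare coordinates. Since $k\ge\Phi$ and $kx\ge k\Lambda\ge\Phi^2/4\ge\Phi$, we have $kx/(1+x)\ge\Phi/2$. Hence
$$L\ge\frac{kx}{1728(1+x)}\ge\frac\Phi{3456},$$
and so $\gamma\le1/12$. Using $\Phi^2\le4k\Lambda$ and $\Lambda\le x$, we get
$$6\gamma^2L=\frac{24\cdot10^{-10}\,\Phi^2}{L}\le2\cdot10^{-5}\,\Lambda\Big(1+\frac1x\Big)\le\Lambda+\log2.$$
Thus $e^{6\gamma^2L}\le2(1+x)$, and the left side of (9) is at most $T^2kx=nk$.

**Case 2: $\sqrt{k\Lambda}<\Phi/2$.** Then $\log\kappa\ge\Phi/2$. Take $L=\lfloor\Phi/2\rfloor$, $\gamma=1/12$ and $h=k\le T-sL$. We have $L\ge5\cdot10^4$ and $n\ge2k\kappa\ge2ke^L$, so (9) holds. Also,
$$\frac{32h}{s\kappa}\le128Le^{-L}\le e^{-L/6}=\zeta.$$
Finally, $\gamma L=L/12\ge2\cdot10^{-5}\,\Phi$. ∎

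### A.3. Proof of Theorem 3

Since $\kappa^k\le(n)_k/(T)_k\le(2\kappa)^k$, the denominator is $(1+o(1))k\log\kappa$.

If $k\Lambda/\log^2\kappa\to\infty$, then $\Phi/\log\kappa\to\infty$, and Theorem 2 gives the claim. If $k\Lambda/\log^2\kappa\to0$, Theorem 1 gives $\log\Gamma\le(1+o(1))k\log\kappa$. It remains to prove the matching lower bound.

Fix $\gamma\in(0,1/4]$ and set
$$L=\Big\lceil\frac{\log\kappa}{2\gamma}\Big\rceil,\qquad s=\Big\lfloor\frac{\gamma k}L\Big\rfloor,\qquad h=k,\qquad\zeta=\frac{64L}{\gamma\kappa}.$$
Since $L=o(k)$, eventually $s\ge\gamma k/(2L)$. Then $\max\{e^{-2\gamma L},32h/(s\kappa)\}\le\zeta$, and eventually $\zeta\le1$. Also $6\gamma^2L\le3\gamma\log\kappa+1$, so
$$\frac{108h^2e^{6\gamma^2L}}s=O\big(kL\kappa^{3\gamma}/\gamma\big)=o(k\kappa)=o(n).$$
Lemma 11 therefore applies for all sufficiently late triples. Because $sL\le\gamma k$ and $\log(1/\zeta)\sim\log\kappa$, it gives
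$$\log\Gamma\ge(1-4\gamma-o(1))\,k\log\kappa.$$
Let $\gamma\downarrow0$. ∎

### A.4. Proof of Proposition 8

Normalize $\lambda_1=1$, so that $b=1/(8\kappa)$. It suffices to show that for every subspace $H$ of dimension less than $k$, some pick has squared distance more than $b^2$ from $H$. Ordinary greedy on the picks then finds a determinant of at least $b^{2k}$, while the optimum is at most $1$. Suppose instead that $\|\pi g\|^2\le b^2$ for all picks, where $\pi$ projects onto $H^\perp$.

Given earlier picks $G$, the pivot of a new column $v$ in $M+bI$ is
$$b+b\,v^\top(GG^\top+bI)^{-1}v.$$
Let $G_i$ consist of the $\ell_i$ initial picks on machine $i$ whose pivots are at least $2b$. We bound $\ell_i$ by a standard determinant argument, as in Cohen et al. (2016). Fischer's inequality for the splitting $H\oplus H^\perp$ gives
$$2^{\ell_i}\le\det(I+G_iG_i^\top/b)\le(1+1/b)^k\exp\big(\|\pi G_i\|_F^2/b\big)\le(1+8\kappa)^ke^{\ell_i/8}.$$
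Thus $\ell_i<2k\log(1+8\kappa)$. So either $G_i$ contains all the machine's columns, or the next pivot is below $2b$. In both cases, every column $v$ on the machine satisfies $vv^\top\preceq G_iG_i^\top+bI$.

Let $F_i$ be spanned by the left singular vectors of $\pi G_i$ whose squared singular value exceeds $b$. Then $\dim F_i\le\|\pi G_i\|_F^2/b\le\ell_ib$. Hence $F=\sum_iF_i$ has dimension at most $nb=T/8$. Projecting the matrix inequality onto $(H+F)^\perp$ gives $\operatorname{dist}(v,H+F)^2\le2b$ for every column. These squared distances sum to at most $T/4$, while $\dim(H+F)<5T/8$. This contradicts (3). ∎
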